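\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newenvironment{proof}{\noindent {\bf Proof:\;}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Linear conic optimization for optimal control\\ over long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual linear program of a polynomial optimal control problem is solved in practice over polynomials of bounded degree. We ask how the degree needed for a given absolute accuracy depends on the horizon $T$. We consider autonomous problems with compact constraints and free endpoint whose value functions, after removal of a term linear in $T$, are bounded and equicontinuous. If these normalized value functions converge, then degree one in time suffices for all long horizons. If they do not converge, and a neighborhood of the turnpike is reachable from everywhere in a fixed time, then the degree in time must grow linearly along a sequence of horizons. Linear growth always suffices. For a steady turnpike with a sum-of-squares certificate of strict dissipativity, the semidefinite hierarchy itself converges uniformly in the horizon. Examples exhibit a sharp threshold of $\pi$ degrees per period for a periodic turnpike, and the exact decay exponent of the worst error over all horizons for a scalar linear quadratic regulator.
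\end{abstract}

\section{Motivation}

In \cite{lhpt08}, Lasserre, Henrion, Prieur and Tr\'elat turned the convex duality of \cite{v93} into a numerical method. A polynomial optimal control problem (POCP) is written as a linear program (LP) on occupation measures. Its dual is solved over polynomials $v(t,x)$ of increasing degree, by means of sums of squares (SOS) and semidefinite programming (SDP), and each feasible polynomial bounds the value function from below.

Henrion and Pauwels \cite{hp14} then observed that the error of such a bound can only decrease along an optimal trajectory. A polynomial which is accurate at the initial conditions is therefore accurate along all optimal trajectories issued from them, however poor it may be elsewhere. They illustrated this on a turnpike problem with horizon $2$ and on a linear quadratic regulator with horizon $1$.

The purpose of this paper is to find out what happens when the horizon $T$ grows. One expects the degree to grow too. The final transient lasts a time of order one, and by Markov's inequality a bounded polynomial on $[0,T]$ needs degree of order $\sqrt T$ to follow it. This argument applies to approximation on the whole domain, but it says nothing about approximation along optimal trajectories. The convergence rates of \cite{khj17,stl24} concern one fixed discounted problem, and we know of no earlier result on the dependence of the degree on the horizon.

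We work with free endpoint problems whose value functions $v^*_T$ are bounded and equicontinuous after subtraction of a term $\lambda T$. Put $h:=\liminf_{T\to\infty}(v^*_T-\lambda T)$. Our results are the following.
\begin{itemize}
\item Polynomials which are \emph{affine in time}, with unrestricted degree in the state, reach the value $\lambda T+h$ up to $o(1)$ (Theorem \ref{affine}).
\item Under a reachability assumption, degree $o(T)$ in time does no better. For a periodic turnpike which can be reached quickly from nearby points, nothing is gained below $\pi$ degrees per period (Theorem \ref{plateau}). This constant is sharp (Theorem \ref{rotor}). Since linear growth suffices (Theorem \ref{linear}), the degree needed in time is either eventually one or of linear growth (Theorem \ref{dichotomy}).
\item For a steady turnpike with an SOS certificate of strict dissipativity, an SDP of \emph{fixed size} achieves a given absolute accuracy for \emph{all} horizons. For Lipschitz value functions on a convex domain and a power-type dissipation rate, the size is polynomial in the inverse accuracy (Theorem \ref{sdp}). This covers the turnpike example of \cite{hp14}, posed on a compact interval.
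\item For the regulator of \cite{hp14}, the worst error over all horizons at degree $k$ is $\exp(-(c+o(1))k^{2/3})$, with an explicit constant $c\approx 3.27$ (Theorem \ref{lqr}).
\end{itemize}
The linear upper bound concerns the degree in time only. We do not claim that linear growth of the total SDP degree always suffices.

Several ingredients are classical. The function $h$, the turnpike set and the use of strict subsolutions come from weak KAM theory \cite{f98,fs04}. Convergence of $v^*_T-\lambda T$ is known for Tonelli Lagrangians \cite{f98} and for dissipative problems, see \cite{tz25}, and it can fail \cite{bs00}. A dual LP with two functions of the state is used in \cite{bg19} to capture the term of order $T$ in non-ergodic problems, whereas our affine bounds capture the term of order one. The rule of $\pi$ modes per wavelength is familiar from spectral methods \cite{go77}.

\section{Polynomial optimal control}

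Let $X\subset{\mathbb R}^n$ and $U\subset{\mathbb R}^m$ be compact, and let $f\in{\mathbb R}[x,u]^n$, $l\in{\mathbb R}[x,u]$ and $g\in{\mathbb R}[x]$. We denote by ${\mathscr P}(U)$ the probability measures on $U$, by $\langle\cdot,\cdot\rangle$ integration, and by $\|\cdot\|$ the supremum norm. For $T\ge0$ we consider the relaxed POCP
\begin{equation}\label{pocp}
\begin{array}{lll}
v^*_T(x_0) := & \min_\omega & \displaystyle\int_0^T\langle l(x(t),.),\omega_t\rangle\,dt+g(x(T))\\[.7em]
&\mathrm{s.t.}& \dot x(t)=\langle f(x(t),.),\omega_t\rangle,\quad x(0)=x_0\\
&& x(t)\in X,\quad \omega_t\in{\mathscr P}(U),\quad t\in[0,T].
\end{array}
\end{equation}
A \emph{trajectory} always means a solution of these constraints, and $\int l$ denotes its running cost. The value function at time $t$ is $v^*_{T-t}$.

\begin{assumption}[Ergodic behavior]\label{erg}
There is $\lambda\in\mathbb R$ such that the functions $v^*_T-\lambda T$, $T\geq0$, are finite, uniformly bounded and equicontinuous on $X$.
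\end{assumption}

For a bounded function $w$ on $X$, let ${\mathcal B}_tw(x)$ be the infimum of $\int_0^tl+w(x(t))$ over the trajectories starting at $x$. When the $v^*_T$ are finite, these operators form a semigroup which commutes with infima and with the addition of constants, and which is nonexpansive. Since $v^*_T={\mathcal B}_Tg$, it follows that
\begin{equation}\label{lip}
\|v^*_T-v^*_{T'}\|\le L|T-T'|,\qquad L:=\|l+\nabla g\cdot f\|.
\end{equation}

Assumption \ref{erg} holds, for instance, if each $x\in X$ can be steered to each $y\in X$ in every time $t\geq C|x-y|$. Indeed, by (\ref{lip}) the $v^*_T$ then have a common Lipschitz constant. With $a(T):=\min v^*_T$, the function $v^*_{T'}$ is within a constant of $g+a(T')$, so that $a(T+T')-a(T)-a(T')$ is bounded. A continuous function with this property is at bounded distance from a linear one.

Replacing $l$ with $l-\lambda$, \emph{we assume $\lambda=0$ up to the end of Section \ref{sec:sdp}}. Let
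\[
M:=\sup_{T\ge0}\|v^*_T\|,\qquad W_T:=\inf_{T'\geq T}v^*_{T'},\qquad h:=\liminf_{T\to\infty}v^*_T .
\]
The $W_T$ are equicontinuous and Lipschitz in $T$, and they increase uniformly to $h$. Moreover $W_0\le g$ and ${\mathcal B}_tW_T=W_{T+t}\geq W_T$.

\section{LP formulation}

\subsection{Dual LP and its restrictions}

Fix an initial distribution $\xi_0\in{\mathscr P}(X)$, possibly a Dirac mass, and write ${\mathcal L}v:=\partial_tv+\nabla v\cdot f$. The averaged dual LP of \cite{hp14} is
\begin{equation}\label{dual}
\begin{array}{ll}
\sup_v & \langle v(0,.),\xi_0\rangle\\
\mathrm{s.t.}& l+{\mathcal L}v\geq0\ \text{ on }[0,T]\times X\times U\\
& g-v(T,.)\geq0\ \text{ on }X
\end{array}
\end{equation}
and its value is $\langle v^*_T,\xi_0\rangle$. An admissible $v$ satisfies, for $t\le t'$ and along every trajectory,
\begin{equation}\label{sub}
v(t,x(t))\le\int_t^{t'}l+v(t',x(t')),\qquad\text{and hence}\qquad v(t,.)\le v^*_{T-t}.
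\end{equation}
It follows that $v^*_{T-t}(x(t))-v(t,x(t))$ is nonnegative and nonincreasing along optimal trajectories. This is the observation behind \cite[Theorem 1]{hp14}.

For $k\geq1$, let $d_k(T)$ be the value of (\ref{dual}) over the polynomials of degree at most $k$ in $t$ and of any degree in $x$. The normalization $\lambda=0$ changes $v$ by $\lambda(T-t)$, so it does not affect the errors.

Whenever we speak of SDP, $X$ and $U$ are described by finitely many polynomial inequalities with Archimedean quadratic modules, and $[0,T]$ is described by $t(T-t)\ge0$. The quadratic module $Q$ of one of these sets, or of a product of them, consists of the combinations of $1$ and of the defining polynomials with SOS coefficients. We write $Q_k$ when all terms have degree at most $k$. Let $d^{\rm sos}_k(T)$ be the value of (\ref{dual}) when $v$ has total degree at most $k$ and both inequalities are replaced with membership in $Q_k$. This is an SDP whose size does not depend on $T$, and
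\[
d^{\rm sos}_k(T)\le d_k(T)\le\langle v^*_T,\xi_0\rangle .
\]

\subsection{Dominated functions}

A continuous function $w$ on $X$ is \emph{dominated} if $w(x(0))\le\int_0^tl+w(x(t))$ along every trajectory. The functions $W_T$ and $h$ are dominated. The next lemma uses Krylov's device of shaking the coefficients \cite{k00}.

\begin{lemma}[Smoothing]\label{smooth}
If $w$ is dominated, then for every tolerance $\delta>0$ there is a polynomial $\tilde w$ such that $|\tilde w-w|\le\delta$ on $X$ and $l+\nabla\tilde w\cdot f\geq-\delta$ on $X\times U$.
\end{lemma}

\begin{proof}
Extend $w$ continuously to ${\mathbb R}^n$. Call $\eta$-trajectory a solution of $\dot x=f(x,u)+e$, with $u(t)\in U$ and $\|e\|<\eta$, which stays at distance less than $\eta$ from $X$. As $\eta\to0$, any sequence of $\eta$-trajectories of duration at most $1$ has a subsequence which converges, together with its costs, to a relaxed trajectory in $X$. Hence, for $\eta$ small, those of duration at most $1$ violate the domination inequality by at most $\delta$. Those of duration $t$ then violate it by at most $\delta(t+1)$.

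Let $w'(x)$ be the infimum of $\int_0^t(l+\delta)+w(x(t))$ over $t\geq0$ and over the $\eta$-trajectories starting at $x$. Then $w-\delta\le w'\le w$ near $X$. Small translates of $\eta$-trajectories are $\eta$-trajectories, so $w'$ is upper semicontinuous. Let $x(.)$ solve $\dot x=f(x,u)$ from a point $x\in X$ with a constant control $u\in U$. For $t$ and $|z|$ below a threshold independent of $(x,u)$, the curve $x(.)+z$ is an $\eta$-trajectory, and
\[
w'(x+z)\le t\,(l(x,u)+2\delta)+w'(x(t)+z).
\]
Average over $z$ with a narrow smooth kernel, divide by $t$ and let $t\to0$. The mollified function has the required properties with tolerance $2\delta$. It remains to approximate it by a polynomial in the ${\mathscr C}^1$ norm and to rename $\delta$.
\end{proof}

Taking time as an additional state, we can also apply the lemma to functions on $[a,b]\times X$. It then yields $l+{\mathcal L}\tilde w\geq-\delta$.

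\subsection{Stationary measures}

A measure $\mu\in{\mathscr P}(X\times U)$ is \emph{stationary} if $\langle\nabla w\cdot f,\mu\rangle=0$ for all $w\in{\mathbb R}[x]$. It is \emph{optimal} if in addition $\langle l,\mu\rangle=0$. The \emph{turnpike set} $Z$ is the closure of the union of the supports of the state marginals of the optimal stationary measures.

\begin{lemma}[Turnpike set and recurrence]\label{turn}
Under Assumption \ref{erg}:
\begin{itemize}
\item[(a)] every stationary measure satisfies $\langle l,\mu\rangle\geq0$, and $h=W_0$ on $Z$;
\item[(b)] $Z$ is not empty, and for each neighborhood $Y$ of $Z$ in $X$ there is $\Lambda$ such that every piece of duration $\Lambda$ of an optimal trajectory meets $Y$;
\item[(c)] for each $\varepsilon>0$ there is $\Lambda$ such that, for every $x\in X$, every interval of length $\Lambda$ in $[0,\infty)$ contains a horizon $T'$ with $v^*_{T'}(x)\le h(x)+\varepsilon$.
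\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{smooth} to $(t,x)\mapsto W_{T-t}(x)$ on $[0,T]\times X$, integrate against $dt\,\mu$ and let $\delta\to0$. This gives $T\langle l,\mu\rangle\geq\langle W_T-W_0,\mu\rangle\geq0$. If $\mu$ is optimal, then for every $T$ the continuous function $W_T-W_0\geq0$ vanishes on its support.

(b) The running cost of a piece of an optimal trajectory is a difference of two values, so it lies in $[-2M,2M]$. The time-averaged occupation measures of longer and longer pieces therefore accumulate only at optimal stationary measures. If these pieces avoided $Y$, such a measure would give no mass to $Z\times U$, which is absurd.

(c) Choose $T_1,\ldots,T_N$ such that each $v^*_T$ is within $\varepsilon/2$ of some $v^*_{T_i}$. For each $i$ and $x$ there is $\theta\geq0$ with $v^*_{T_i+\theta}(x)<h(x)+\varepsilon/2$. By continuity and compactness we can take $\theta\le\Lambda$, with $\Lambda$ independent of $i$ and $x$. As ${\mathcal B}_\theta$ is nonexpansive, $v^*_{T+\theta}(x)\le h(x)+\varepsilon$.
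\end{proof}

\section{Approximation results}

We shall use the following classical facts, see e.g. \cite{dl93}. If $p$ has degree at most $k$ and $|p|\le1$ on $[a,b]$, then the inequalities of Markov and Bernstein read
\begin{equation}\label{mb}
|p'(t)|\le\frac{2k^2}{b-a},\qquad |p'(t)|\le\frac{k}{\sqrt{(t-a)(b-t)}},\qquad a<t<b.
\end{equation}
For complex arguments,
\begin{equation}\label{bw}
|p(z)|\le e^{k|\mathrm{Im}\,\varphi|},\qquad z=a+(b-a)\sin^2(\varphi/2).
\end{equation}
Conversely, if a function is holomorphic and bounded by $1$ on the ellipse $|\mathrm{Im}\,\varphi|\le\theta$, then its $j$-th Chebyshev coefficient is at most $2e^{-j\theta}$ in modulus.

\subsection{Lower bounds affine in time}

The function $h$ is the right initial value and $W_0$ satisfies the terminal inequality, so we interpolate between them. The interpolation creates a defect $(h-W_0)/T$ in the first constraint of (\ref{dual}). This defect vanishes on the turnpike, and elsewhere a strict subsolution can absorb it.

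\begin{theorem}[Degree one reaches the lower limit]\label{affine}
Let Assumption \ref{erg} hold and let $\varepsilon>0$. For every large enough $T$, LP (\ref{dual}) has an admissible polynomial $v$ which is affine in $t$ and satisfies $v(0,.)\geq h-\varepsilon$ on $X$.
\end{theorem}

\begin{proof}
Let $\phi:=h-W_0\geq0$. The stationary measures with $\langle\phi,\mu\rangle\geq\varepsilon$ form a weak-star compact set. By Lemma \ref{turn}(a), $\langle l,\mu\rangle$ is positive on this set, and it is nonnegative for all other stationary measures. For small $\sigma>0$ we thus have $\langle l-\sigma(\phi-\varepsilon),\mu\rangle>0$ for every stationary $\mu$. For continuous $F$, the minimax theorem on ${\mathscr P}(X\times U)\times{\mathbb R}[x]$ gives
\[
\min_{\mu\ \mathrm{stationary}}\langle F,\mu\rangle=\sup_{w\in{\mathbb R}[x]}\ \min_{X\times U}\,(F+\nabla w\cdot f).
\]
Hence some polynomial $w_3$, independent of $T$, satisfies $l+\nabla w_3\cdot f\geq\sigma(\phi-\varepsilon)$.

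Let $T\geq\max(1,1/\sigma)$. Let $w_1$ and $w_2$ be given by Lemma \ref{smooth} for $h$ and $W_0$ respectively, with tolerance $\delta=\varepsilon/T$. With $s:=t/T$ and $\eta:=1/(\sigma T)$, put
\[
w:=(1-\eta)\big((1-s)w_1+sw_2\big)+\eta w_3 .
\]
Then
\[
l+{\mathcal L}w\geq-\delta+\frac{\phi-\varepsilon}{T}-\frac{\phi+2\delta}{T}\geq-\frac{4\varepsilon}{T}.
\]
For large $T$ we have $\|w(0,.)-h\|\le\varepsilon$ and $\|w(T,.)-W_0\|\le\varepsilon$. Since $W_0\le g$, the polynomial $v:=w-4\varepsilon(1-s)-\varepsilon$ is admissible, and $v(0,.)\geq h-6\varepsilon$. Rename $\varepsilon$.
\end{proof}

\subsection{No gain from sublinear degree}

\begin{assumption}[Reachability]\label{reach}
There are a neighborhood $Y$ of $Z$ in $X$ and a time $\tau$ such that each $x\in X$ is joined to each $y\in Y$ by a trajectory of duration $\tau$.
\end{assumption}

A polynomial of degree $o(T)$ varies slowly in the middle of $[0,T]$. One can then remove a short time interval there, and a lower bound for horizon $T$ becomes an approximate lower bound for the nearby horizons.

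\begin{theorem}[Plateau]\label{plateau}
Let Assumptions \ref{erg} and \ref{reach} hold.
\begin{itemize}
\item[(a)] For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $T$ and all $k\geq1$,
\[
\langle h,\xi_0\rangle-\varepsilon\le d_k(T)\le\langle h,\xi_0\rangle+\varepsilon+C_\varepsilon\,k/T .
\]
\item[(b)] Suppose also that each point of $Z$ lies on a trajectory of period $\Pi>0$ and zero average cost, and that the time needed to reach $Z$ from $x$ tends to zero with $\mathrm{dist}(x,Z)$. If $\kappa<\pi/\Pi$, then $d_k(T)\to\langle h,\xi_0\rangle$ as $T\to\infty$, uniformly for $1\le k\le\kappa T$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{affine}. We prove the upper bounds pointwise and uniformly in $x$. Let $v$ be admissible, of degree at most $k$ in $t$, and let $x$ be a point with $v(0,x)\geq h(x)$.

Given $t\in[\tau,T]$ and $y\in Y$, follow from $x$ an optimal trajectory of horizon $t-\tau$ and then steer to $y$. The running cost is at most $2M+\tau\|l\|$, so (\ref{sub}) gives
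\begin{equation}\label{bounded}
|v(t,y)|\le M':=3M+\tau\|l\|\qquad\text{on }[\tau,T]\times Y .
\end{equation}

(a) By Lemma \ref{turn}(c) there is $\theta\in[0,\Lambda]$ with $v^*_{T-\theta}(x)\le h(x)+\varepsilon$. By Lemma \ref{turn}(b), for large $T$ an optimal trajectory of horizon $T-\theta$ from $x$ passes through some $y\in Y$ at a time $t_1\in[T/3,T/2]$. By (\ref{sub}),
\[
v(0,x)\le\int_0^{t_1}l+v(t_1,y),\qquad v(t_1+\theta,y)\le v^*_{T-\theta-t_1}(y).
\]
Adding these inequalities gives $v(0,x)\le v^*_{T-\theta}(x)+v(t_1,y)-v(t_1+\theta,y)$. For large $T$, (\ref{mb}) and (\ref{bounded}) give $|\partial_tv(t,y)|\le5M'k/T$ on $[T/3,2T/3]$. Hence $v(0,x)\le h(x)+\varepsilon+5M'\Lambda k/T$.

(b) Fix $\varepsilon>0$ and a small neighborhood of $Z$. By Lemma \ref{turn}(b,c), there is an optimal trajectory from $x$ which enters this neighborhood, whose total cost is at most $h(x)+\varepsilon$, and whose horizon is bounded independently of $x$. Stop it in the neighborhood, when a time $b$ remains, and steer it in a short time to a point $y\in Z$. We obtain a trajectory from $x$ to $y$, of duration $a$ and running cost $A$. If the neighborhood is small enough, equicontinuity gives
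\[
A+v^*_b(y)\le h(x)+2\varepsilon ,
\]
and $a$ and $b$ are bounded independently of $x$.

Suppose that $v(0,x)\geq h(x)+3\varepsilon$, and put $p(t):=v(t,y)-v^*_b(y)$. Going $j$ times around the periodic trajectory through $y$ costs nothing, so (\ref{sub}) gives
\[
p(a+j\Pi)\geq\varepsilon,\qquad p(T-b-j\Pi)\le0
\]
for all integers $j\geq0$ such that these times lie in $[0,T]$.

Assume that this happens along a sequence $T\to\infty$ with $k\le\kappa T$. By (\ref{bounded}) and (\ref{bw}), a subsequence of the functions $z\mapsto p((T+\tau)/2+z)$ converges locally uniformly to an entire function $F$ with
\[
|F(z)|\le(M+M')\,e^{2\kappa|\mathrm{Im}\,z|}.
\]
Passing to a further subsequence, we find $a',b'$ such that $F\geq\varepsilon$ on $a'+\Pi\mathbb Z$ and $F\le0$ on $b'+\Pi\mathbb Z$. A limit point of the averages $N^{-1}\sum_{j=1}^NF(z+j\Pi)$ has the same three properties, and it has period $\Pi$. Since $2\kappa<2\pi/\Pi$, a shift of the contour of integration shows that all its Fourier coefficients of nonzero index vanish. It is therefore constant, a contradiction.
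\end{proof}

\subsection{Linear degree is enough}

\begin{theorem}[Linear upper bound]\label{linear}
Under Assumption \ref{erg} there is $C$ such that $\langle v^*_T,\xi_0\rangle-d_k(T)\le C(1+T)/k$ for all $T>0$ and $k\geq1$.
\end{theorem}

\begin{proof}
On $[-T,2T]\times X$, put $w(t,x):=v^*_{T-t}(x)$ for $t\le T$ and $w(t,x):=g(x)+L(t-T)$ for $t\geq T$. This function is dominated, $L$-Lipschitz in $t$, and bounded by $M+LT$. Let $j\geq k/8$ be the largest odd integer with $4(j-1)\le k$. Let $\tilde w$ be given by Lemma \ref{smooth} with tolerance $1/j$.

Let $K(t)$ be the multiple of the polynomial $\big(\sin(j\arcsin\frac{t}{2T})/t\big)^4$ whose integral over $[-2T,2T]$ is $1$. This is a Jackson kernel of degree $4(j-1)$, and on that interval
\[
0\le K(t)\le C\,\frac jT\Big(1+\frac{j|t|}T\Big)^{-4}.
\]
Put $v(t,x):=\int_{-T}^{2T}K(t-\theta)\tilde w(\theta,x)\,d\theta$. For $t\in[0,T]$, the kernel in this integral has mass $1-O(j^{-3})$, first absolute moment $O(T/j)$, and values $O(j^{-3}/T)$ at the two ends. Hence, integrating by parts in $\partial_tv$,
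\[
|v-w|\le C'\,\frac{1+T}{j},\qquad l+{\mathcal L}v\geq-C'\,\frac{1+T}{jT}.
\]
The polynomial $v-C'(1+T)(2-t/T)/j$ is admissible and has the required value.
\end{proof}

Let $k_\varepsilon(T)$ be the least $k\geq1$ such that $\langle v^*_T,\xi_0\rangle-d_k(T)\le\varepsilon$.

\begin{theorem}[Dichotomy]\label{dichotomy}
Let Assumptions \ref{erg} and \ref{reach} hold. If $v^*_T(x)$ converges as $T\to\infty$ for each $x$ in the support of $\xi_0$, then for each $\varepsilon>0$ we have $k_\varepsilon(T)=1$ for all large $T$. Otherwise, for each small enough $\varepsilon>0$,
\[
0<\limsup_{T\to\infty}\frac{k_\varepsilon(T)}{T}<\infty .
\]
\end{theorem}

\begin{proof}
In the first case $\langle v^*_T-h,\xi_0\rangle\to0$, and Theorem \ref{affine} applies. In the second case, by equicontinuity, there is a sequence of horizons along which $v^*_T-h$ exceeds a positive constant on a fixed set of positive measure. Elsewhere $v^*_T-h\geq W_T-h$, which tends uniformly to zero. Thus $\Delta:=\limsup_T\langle v^*_T-h,\xi_0\rangle$ is positive. For $\varepsilon<\Delta/2$, Theorem \ref{plateau}(a) gives $\limsup_T k_\varepsilon(T)/T\geq(\Delta-2\varepsilon)/C_\varepsilon$. Finiteness follows from Theorem \ref{linear}.
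\end{proof}

\section{Semidefinite bounds over all horizons}\label{sec:sdp}

So far the degree in the state was free. To keep it bounded we need an exact certificate for the average cost, since any error in the average cost is multiplied by $T$.

\begin{assumption}[Certified dissipativity]\label{cert}
There are $S\in{\mathbb R}[x]$ and an SOS polynomial $\rho\in{\mathbb R}[x]$ such that
\[
l+\nabla S\cdot f-\rho\in Q(X\times U).
\]
The zeros of $\rho$ in $X$ form the orbit of one periodic trajectory, possibly constant, of zero average cost.
\end{assumption}

This orbit is then the turnpike set $Z$. Indeed, it carries an optimal stationary measure, and every such measure satisfies $\langle\rho,\mu\rangle=0$.

We use three results on Archimedean quadratic modules.
\begin{itemize}
\item A polynomial which is strictly positive on the set belongs to $Q$ \cite{p93}.
\item The degree of the certificate is at most $C(\deg p)^C(\|p\|_\square/\min p)^C$. Here the minimum is over the set, $\|p\|_\square$ is the supremum norm on a fixed large cube, and $C$ depends only on the description of the set \cite[Theorem 1.7]{bm23}. In dimension one, add a dummy variable.
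\item A nonnegative polynomial with finitely many zeros on the set belongs to $Q$ if, at each zero, no constraint is active and the Hessian is positive definite \cite{s03,m06}.
\end{itemize}

The last result shows that Assumption \ref{cert} follows from a usual form of strict dissipativity.

\begin{lemma}[Smooth storage functions]
Suppose that $f(\bar x,\bar u)=0$ and $l(\bar x,\bar u)=0$, and that no constraint is active at $(\bar x,\bar u)$. Suppose that some $S_0\in{\mathscr C}^2({\mathbb R}^n)$ and $c>0$ satisfy $l+\nabla S_0\cdot f\geq c(|x-\bar x|^2+|u-\bar u|^2)$ on $X\times U$. Then Assumption \ref{cert} holds with $\rho=c|x-\bar x|^2/4$.
\end{lemma}

\begin{proof}
Take a polynomial $S$ with $\nabla S(\bar x)=\nabla S_0(\bar x)$ which is ${\mathscr C}^2$-close to $S_0$ on a ball containing $X$. Since $f(\bar x,\bar u)=0$, the inequality holds for $S$ with $c/2$ in place of $c$. The polynomial $l+\nabla S\cdot f-\rho$ is then nonnegative, with the single zero $(\bar x,\bar u)$ and a positive definite Hessian there.
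\end{proof}

\begin{theorem}[Uniform convergence in the horizon]\label{sdp}
Let Assumptions \ref{erg} and \ref{cert} hold.
\begin{itemize}
\item[(a)] If $v^*_T$ converges on the support of $\xi_0$, then
\[
\lim_{k\to\infty}\ \sup_{T>0}\ \big(\langle v^*_T,\xi_0\rangle-d^{\rm sos}_k(T)\big)=0 .
\]
\item[(b)] If $Z=\{\bar x\}$, then $v^*_T$ converges uniformly on $X$. For each $\varepsilon\in(0,1)$ there is $k$ such that, for every $T>0$, the SDP of degree $k$ has a feasible $v$ with
\[
0\le v^*_{T-t}(x(t))-v(t,x(t))\le\varepsilon,\qquad t\in[0,T],
\]
along every optimal trajectory of horizon $T$.
\item[(c)] Suppose moreover that $\rho=c|x-\bar x|^{2N}$, that $X$ is convex with nonempty interior, and that the $v^*_T$ have a common Lipschitz constant. Then one can take $k\le C\varepsilon^{-C}$ in (b), with $C$ independent of $\varepsilon$ and $T$.
\end{itemize}
\end{theorem}

\begin{proof}
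Replace $l$, $g$ and $v$ with $l+\nabla S\cdot f$, $g-S$ and $v-S$. This subtracts $S$ from each $v^*_T$ and leaves the errors unchanged. Scale $\rho$ down so that $\rho\le1$ on the large cube. We then have
\[
l=\rho+q,\qquad q\in Q(X\times U).
\]
Now $l$ is nonnegative and vanishes along the periodic trajectory, so dominated functions are constant on $Z$. By Lemma \ref{turn}(a), $h$ and $W_0$ take the same value $a$ there.

\emph{Step 1: flattening near the turnpike.} Let $w$ be $h-a$ or $W_0-a$. Choose $r\in(0,1)$ such that $|w|\le\varepsilon$ on $X\cap\{\rho\le r\}$, and let $\tilde w$ be given by Lemma \ref{smooth} with tolerance $\varepsilon r/2$. Take a smooth function $\Phi$ which vanishes on $[-2\varepsilon,2\varepsilon]$ and satisfies
\[
0\le\Phi'\le1-\varepsilon,\qquad|\Phi''|\le2/\varepsilon,\qquad|\Phi(z)-z|\le\varepsilon(3+|z|).
\]
On $X\cap\{\rho\le r\}$ we have $\Phi'(\tilde w)=0$. Considering this set and its complement separately, we get
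\[
l+\nabla\Phi(\tilde w)\cdot f=(1-\Phi')\,l+\Phi'\,(l+\nabla\tilde w\cdot f)\geq\varepsilon\rho/2\qquad\text{on }X\times U.
\]
The function $\Phi(\tilde w)$ vanishes near $Z$, so $\Phi(\tilde w)/\rho^2$ is smooth near $X$. Approximate it in the ${\mathscr C}^1$ norm by a polynomial $P$. The gradients of $\rho^2P$ and $\Phi(\tilde w)$ then differ by at most an arbitrarily small multiple of $\rho$.

In this way we obtain $p_1=\rho^2P_1$ and $p_2=\rho^2P_2$, within $C_1\varepsilon$ of $h-a$ and $W_0-a$ respectively, where $C_1$ does not depend on $\varepsilon$. They satisfy
\[
l+\rho\,G_i\geq\varepsilon\rho/4,\qquad G_i:=(2P_i\nabla\rho+\rho\nabla P_i)\cdot f .
\]
Both $\rho$ and $\nabla\rho$ vanish on $Z$, so $G_i=0$ on $Z\times U$.

\emph{Step 2: long horizons.} With $s:=t/T$, put
\[
v:=a+(1-s)p_1+sp_2-2C_1\varepsilon .
\]
Then $v(0,.)\geq h-3C_1\varepsilon$. The polynomial $g-v(T,.)\geq C_1\varepsilon$ does not depend on $T$, and it belongs to $Q(X)$. For every integer $j\geq1$,
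\begin{equation}\label{identity}
l+{\mathcal L}v=(1-\rho)^{2j}q+\rho\,\Big(B_j+\frac{\rho\,(P_2-P_1)}{T}\Big),
\end{equation}
where
\[
B_j(s,x,u):=1+(1-s)G_1+sG_2+q\sum_{i=0}^{2j-1}(1-\rho)^i .
\]
The sequence $B_j$ is nondecreasing on $[0,1]\times X\times U$. For $x\in Z$ it is at least $1$, and for $x\notin Z$ its limit is at least $\varepsilon/4$. By compactness, $B_j>\varepsilon/8$ everywhere for some $j$.

Fix certificates for $B_j-\varepsilon/16$ and for $D+\rho(P_2-P_1)$, where $D:=1+\|\rho(P_2-P_1)\|$. For $T\geq16D/\varepsilon$, the last factor in (\ref{identity}) is a nonnegative combination of these two polynomials and of $1$. Since $\rho$ is SOS and $s(1-s)=t(T-t)/T^2$, identity (\ref{identity}) is a certificate whose degree does not depend on $T$.

\emph{Step 3: bounded horizons.} Let $T_1\geq1$ and $\delta:=\varepsilon/(1+T_1)$. Apply Lemma \ref{smooth} with tolerance $\delta$ to $v^*_{T_1-t}(x)$ on $[0,T_1]\times X$, and subtract $2\delta(1+T_1-t)$. The resulting polynomial $\bar v$ is within $3\varepsilon$ of the value function. It satisfies both constraints of (\ref{dual}) for horizon $T_1$ with margin $\delta$, so it has certificates.

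For $T\le T_1$ take $v(t,x):=\bar v(t+T_1-T,x)$. The shifted time constraint is
\[
(t+T_1-T)(T-t)=\frac{T_1}{T}\,t(T-t)+\frac{T_1-T}{T}\,(T-t)^2 ,
\]
so the certificates carry over with the same degree. Part (a) follows by choosing $T_1\geq16D/\varepsilon$ such that $\langle v^*_T-h,\xi_0\rangle\le\varepsilon$ for all $T\geq T_1$.

\emph{Step 4: steady turnpike.} Let $Z=\{\bar x\}$. Waiting at $\bar x$ costs nothing, so $v^*_T(\bar x)$ is nonincreasing in $T$. Put
\[
e(T):=\sup\big\{|v^*_\theta(y)-v^*_\theta(\bar x)|\;:\;\theta\geq0,\ y\in X,\ \rho(y)\le4M/T\big\},
\]
which tends to zero by equicontinuity. Consider an optimal trajectory from $x$ of horizon $T'\geq T$. Since $\int\rho\le\int l\le2M$, there are times $t_1\le T/2$ and $t_2\geq T'-T/2$ at which $\rho\le4M/T$. Using $l\geq0$ and $T'-t_2\le T-t_1$, we obtain
\[
v^*_{T'}(x)\geq\int_0^{t_1}l+v^*_{T'-t_2}(x(t_2))\geq\int_0^{t_1}l+v^*_{T-t_1}(x(t_1))-2e(T)\geq v^*_T(x)-2e(T).
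\]
Hence $W_T\le v^*_T\le h+2e(T)$, and $v^*_T$ converges uniformly. Choose $T_1\geq16D/\varepsilon$ with $e(T_1)\le\varepsilon$. Steps 2 and 3 then give $v(0,.)\geq v^*_T-O(\varepsilon)$ on $X$ for every $T$. The error does not increase along optimal trajectories, which proves (b).

\emph{Step 5: degree bound.} Call a number \emph{moderate} if it is at most $C\varepsilon^{-C}$. Call a polynomial moderate if its degree and its norm on the large cube are moderate, time being rescaled to $[0,1]$. By \cite{bm23}, it suffices to check that the polynomials to which Putinar's theorem was applied are moderate, and that so are the inverses of their margins.

A Lipschitz dominated function on a convex body satisfies $l+\nabla w\cdot f\geq0$ almost everywhere in the body. Extend it to a Lipschitz function on the whole space. Compose it with a homothety of ratio $1-\eta$ about an interior point, and mollify at a scale proportional to $\eta$. This gives the conclusion of Lemma \ref{smooth} with a smooth function $\tilde w$, which has bounded gradient and second derivatives $O(1/\eta)$. The tolerance is $O(\eta)$ on $X$, and $O(\eta T_1)$ on $[0,T_1]\times X$. Also, Bernstein polynomials of degree $d$ in each variable approximate a function $F$ on the cube with ${\mathscr C}^1$ error $O(\|F\|_{{\mathscr C}^2}/\sqrt d)$.

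In Step 1 we use this smooth $\tilde w$, and $1/r$ is moderate. The function $\Phi(\tilde w)$ vanishes on a ball of radius proportional to $\varepsilon$ around $\bar x$. So $\Phi(\tilde w)/\rho^2$ has moderate ${\mathscr C}^2$ norm, and $P_i$, $G_i$ and $D$ can be taken moderate. Moreover $|G_i|\le\Gamma|x-\bar x|$ with $\Gamma\ge1$ moderate.

In Step 2 we have $B_j\geq1/2$ where $|x-\bar x|\le1/(2\Gamma)$. Elsewhere $B_j$ differs from its limit by $q(1-\rho)^{2j}/\rho$, which is below $\varepsilon/8$ for a moderate $j$. So $B_j$ is moderate. Finally $e(T)=O(T^{-1/(2N)})$, so $T_1$ is moderate, and hence so are $1/\delta$ and $\bar v$ in Step 3.
\end{proof}

If Assumption \ref{reach} also holds, Theorem \ref{dichotomy} shows that the convergence hypothesis in (a) is necessary. The SDP degree needed for a small fixed accuracy is then either bounded in $T$, or at least linear along a sequence of horizons.

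The restriction to optimal trajectories in (b) is essential. Suppose that $|v^*_\theta(x)-g(x)|\geq4\varepsilon$ for some $\theta$ and $x$. If $v$ is within $\varepsilon$ of the value function on all of $[0,T]\times X$, with $T\ge\theta$, then $|\partial_tv(t,x)|\geq2\varepsilon/\theta$ at some time $t$. By Markov's inequality (\ref{mb}), its degree in time is at least $\sqrt{\varepsilon T/(\theta(M+\varepsilon))}$.

\section{Illustrations}

\subsection{A steady turnpike}

The first example of \cite{hp14} has $f=1+x-xu$, $l=x+u$, $g=0$ and $U=[0,3]$. We pose it on $X=[0,3]$. The steady state $(\bar x,\bar u)=(1,2)$ has cost $\lambda=3$. With $\psi:=(17-4x)/16$ and $S':=2-x+(x-1)^2\psi$, one finds
\[
l-3+S'f=(x-1)^2\big(u-1+\psi\,(1+x-xu)\big).
\]
The last factor is affine in $u$, and on $X$ it is at least $1/16$ for $u=0$ and for $u=3$. By Putinar's theorem, Assumption \ref{cert} holds for $l-3$ with $\rho=(x-1)^2/32$.

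This identity bounds $v^*_T-3T$ from below, and steering to $\bar x$ bounds it from above. It follows also that optimal trajectories spend a bounded time in $[0,3/4]$. On $[3/4,3]$ the state can move in both directions at speed at least $1/2$, so by (\ref{lip}) the $v^*_T$ have a common Lipschitz constant there. To compare two nearby points $x,y\le3/4$, apply from $y$ an optimal control of $x$ until the trajectory from $x$ reaches $7/8$ or the horizon ends. By the same identity this takes a bounded time, and Gronwall's lemma extends the Lipschitz bound to $X$.

Assumption \ref{erg} and all parts of Theorem \ref{sdp} therefore apply. There are $C,\alpha>0$ such that the error $\langle v^*_T,\xi_0\rangle-d^{\rm sos}_k(T)$ is at most $Ck^{-\alpha}$ for all large $k$, uniformly in $T$ and $\xi_0$.

\subsection{A periodic turnpike}

The next problem is a polynomial version of an example of Barles and Souganidis \cite{bs00}. The state is a complex number $x$ on the unit circle, described by $\pm(1-|x|^2)\geq0$. The control satisfies $1-u^2\geq0$, and
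\begin{equation}\label{rot}
\dot x=iux,\qquad l=1-u,\qquad g=\mathrm{Re}\,x .
\end{equation}
A trajectory from $x$ with running cost $\sigma\geq0$ has total cost $\sigma+\mathrm{Re}(e^{i(T-\sigma)}x)$, which is nondecreasing in $\sigma$. Hence $v^*_T(x)=\mathrm{Re}(e^{iT}x)$, $\lambda=0$ and $h=-1$. The hypotheses of Theorem \ref{plateau}(b) hold with $Z=X$ and $\Pi=2\pi$. Its threshold $\pi/\Pi=1/2$ is attained, even by the SDP.

\begin{theorem}[Sharp threshold]\label{rotor}
For POCP (\ref{rot}), let $T\to\infty$ with $k\geq2$ and $k/T\to\kappa$. If $\kappa<1/2$, then $d^{\rm sos}_k(T)\to-1$. If $\kappa>1/2$, then $\langle v^*_T,\xi_0\rangle-d^{\rm sos}_k(T)\to0$.
\end{theorem}

\begin{proof}
Both $1-u$ and $1+\mathrm{Re}\,x$ are in $Q_2$, so $v=-1$ is feasible. The first claim thus follows from Theorem \ref{plateau}(b).

Let $1/2<\kappa'<\kappa$ and $j:=\lfloor\kappa'T/2\rfloor$. With $\zeta(t):=e^{i(T-t)/2}$ we have, for all $x\in\mathbb C$ and $u\in\mathbb R$,
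\begin{equation}\label{half}
l+{\mathcal L}\,\mathrm{Re}(\zeta^2x)=\tfrac12(1-u)\big(|\zeta x+i\bar\zeta|^2+1-|x|^2\big).
\end{equation}
On the ellipse $|\mathrm{Im}\,\varphi|\le\theta$ of $[0,T]$ we have $|\zeta|\le\exp(\frac T4\sinh\theta)$. Choose $\theta>0$ with $\sinh\theta<2\kappa'\theta$. The Chebyshev truncation $p$ of $\zeta$ at degree $j$ then has a ${\mathscr C}^1$ error which is exponentially small in $T$.

Put $v:=\mathrm{Re}(p^2x)$ and replace $\zeta$ with $p$ in (\ref{half}). The right-hand side belongs to $Q_{2j+4}$. The two sides differ by a polynomial of degree at most $2j$ in $t$ and at most $3$ in $(x,u)$. Let $\chi_a$ denote the Chebyshev polynomials of $[0,T]$. Since $\chi_{a+b}=2\chi_a\chi_b-\chi_{|a-b|}$, the difference is a combination of $O(T)$ products $\chi_a\chi_bm$ with exponentially small coefficients. Here $a,b\le j$, and $m$ is a monomial of degree at most $3$ in $(\mathrm{Re}\,x,\mathrm{Im}\,x,u)$.

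We have $1-\chi_a^2\in Q_{2a}$ and $1-m^2\in Q_6$, so
\[
2\pm2\chi_a\chi_bm=(\chi_a\pm\chi_bm)^2+(1-\chi_a^2)+(1-\chi_b^2)+\chi_b^2(1-m^2)\in Q_{2j+6}.
\]
Hence $l+{\mathcal L}v+\delta\in Q_{2j+6}$ for an exponentially small $\delta$. Likewise $g-v(T,.)+\delta\in Q_2$. For large $T$ we have $2j+6\le k$, so $v-\delta(1+T-t)$ is feasible, and its error tends to zero.
\end{proof}

\subsection{The linear quadratic regulator}

The second example of \cite{hp14} has $f=x+u$, $l=10x^2+u^2$, $g=0$ and $X=U=\mathbb R$, with $\xi_0$ uniform on $[-1,1]$. The constraint sets are not compact, but $d_k(T)$ is defined as before and can be studied directly. Put
\[
\beta:=\frac{\sqrt{11}+1}{\sqrt{11}-1},\qquad z_*:=\log\beta+i\pi,\qquad\gamma:=\mathrm{Im}\sqrt{z_*}\approx1.136 .
\]

\begin{theorem}[Worst error over all horizons]\label{lqr}
For this problem, as $k\to\infty$,
\[
\sup_{T>0}\ \big(\langle v^*_T,\xi_0\rangle-d_k(T)\big)=\exp\big(-(3+o(1))(\gamma k)^{2/3}\big).
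\]
\end{theorem}

\begin{proof}
Minimizing over $u$ turns the first constraint into
\[
\partial_tv+10x^2+x\,\partial_xv-(\partial_xv)^2/4\geq0 .
\]
This forces $v$ to have degree at most $2$ in $x$. Symmetrization removes the linear term, and the constant term is then nonpositive and can be dropped. So we may write
\[
v=\big(1+\sqrt{11}-2\sqrt{11}\,y(z)\big)x^2,\qquad z:=2\sqrt{11}\,(T-t)\in[0,\Theta],\qquad\Theta:=2\sqrt{11}\,T .
\]
The constraints become
\[
y'+y-y^2\geq0\ \text{ on }[0,\Theta],\qquad y(0)\geq y_0:=\beta/(1+\beta).
\]
The value function corresponds to $y^*:=\beta e^{-z}/(1+\beta e^{-z})$. The error is a constant multiple of $E(\Theta)$, where $E:=y-y^*$. With $b:=y^*(1-y^*)$, the constraints read
\begin{equation}\label{ric}
b\,(E/b)'\geq E^2,\qquad E(0)\geq0 .
\end{equation}
On $[0,\infty)$, the function $b$ lies between two positive multiples of $e^{-z}$.

\emph{Lower bound.} Take $\Theta=(\gamma k)^{2/3}$ and a feasible $y$ of degree at most $k$. By (\ref{ric}), $0\le E\le\varepsilon:=Ce^\Theta E(\Theta)$ on $[0,\Theta]$, and we may assume $\varepsilon\le1$. The entire function
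\[
F:=(1+\beta e^{-z})\,y-\beta e^{-z}=(1+\beta e^{-z})\,E
\]
is $O(\varepsilon)$ on $[0,\Theta]$, and $F(z_*)=1$. In its first expression, replace $e^{-z}$ with the Taylor polynomial of degree $\lceil20\Theta\rceil$, whose error is at most $e^{-20\Theta}$ for $|z|\le\Theta$. We obtain a polynomial $\tilde F$ of degree at most $(1+o(1))k$.

At the point $z_*$, the parameter in (\ref{bw}) satisfies $|\mathrm{Im}\,\varphi|\sim2\gamma/\sqrt\Theta$, so $k|\mathrm{Im}\,\varphi|\sim2\Theta$. Applying (\ref{bw}) to $y$ shows that $\tilde F(z_*)\to1$. Applying it to $\tilde F$ then gives
\[
1/2\le e^{(2+o(1))\Theta}\,(\varepsilon+e^{-20\Theta}).
\]
Hence $E(\Theta)\geq e^{-(3+o(1))\Theta}$.

\emph{Upper bound for long horizons.} Fix $A>3\gamma^{2/3}/(1-y_0)$ and let $\Theta\geq Ak^{2/3}$. With $k':=k/(1-y_0)$, take
\[
y:=y_0\Big(1-\frac{z}{\Theta+k'}\Big)^k .
\]
Then $-y'/y\le1-y_0\le1-y$, so $y$ is feasible. Moreover $E(\Theta)\le(1+Ak^{2/3}/k')^{-k}$, which is below $\exp(-3(\gamma k)^{2/3})$ for large $k$.

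\emph{Upper bound for the remaining horizons.} Let $\Theta\le Ak^{2/3}$ and $0<\gamma'<\gamma''<\gamma$. Put
\[
\Theta':=\Theta+\sqrt k,\qquad\eta:=\exp(-2\gamma'k/\sqrt{\Theta'}),\qquad\bar y:=y^*+\eta(1+z)b .
\]
For large $k$, the function $\bar y$ satisfies the two inequalities of (\ref{ric}) with margins $\eta b/2$ and $\eta b(0)$.

The poles of $e^z\bar y$ are the points $z_*+2\pi i\mathbb Z$. So this function is holomorphic and $O(1+|z|)$ on the parabolic region $|\mathrm{Im}\sqrt z|\le\gamma''$. That region contains the ellipse $|\mathrm{Im}\,\varphi|\le\theta$ of $[0,\Theta']$, where $\sinh(\theta/2)=\gamma''/\sqrt{\Theta'}$. Let $m:=\lceil k^{5/6}\rceil$. The Chebyshev truncation of $e^z\bar y$ at degree $k-m$ has ${\mathscr C}^1$ error at most $k^Ce^{-(k-m)\theta}=o(\eta)$. On $[0,\Theta]$, the Taylor polynomial of $e^{-z}$ of degree $m$ has ${\mathscr C}^1$ error $O(e^{-m})=o(\eta e^{-\Theta})$.

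The product $y$ of these two polynomials has degree at most $k$, and
\[
|y-\bar y|+|y'-\bar y'|=o(\eta)\,e^{-z}\qquad\text{on }[0,\Theta],
\]
uniformly in $\Theta$. So $y$ is feasible, and
\[
E(\Theta)\le Ck\exp\Big(\sqrt k-\Theta'-\frac{2\gamma'k}{\sqrt{\Theta'}}\Big)\le Ck\exp\big(\sqrt k-3(\gamma'k)^{2/3}\big)
\]
by the inequality of arithmetic and geometric means. Let $\gamma'$ tend to $\gamma$.
\end{proof}

The proof shows that, at degree $k$, the worst exponent is attained at a horizon of order $k^{2/3}$. For fixed $k\geq1$ the error tends to zero as $T\to\infty$, as in the first case of Theorem \ref{dichotomy}.

\end{document}
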